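# On the Residual Weight in the Line Search of Dai–Liao-Type Projection Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line searches of derivative-free projection methods differ by a weight $\theta(s)$, where $s$ is the residual norm at the trial point. Ou and Li proposed $\theta(s)=\lambda+(1-\lambda)s$, and the inertial Dai–Liao method of Abubakar et al. uses a clipped version. We compare all nondecreasing weights in this method, on convex constrained monotone equations with $\|DF\|\le L_0+L_1\|F\|$. Let $R\ge1$ bound the initial distance to a solution, and let $\varepsilon\le 1$ be the tolerance. The worst-case number of iterations is $O(R^2/\varepsilon^2)$ for all $L_0,L_1$ if and only if $\theta(s)$ is within constant factors of $1+s$. No weight gives a better order. With clipping, the worst case at fixed tolerance is $\exp((1/\sqrt2+o(1))L_1R)$. We also prove exponential slowdown on a standard test problem, along an open set of starting rays.

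**2020 Mathematics Subject Classifications:** 65H10, 47H05, 65Y20, 90C56

**Key Words and Phrases:** Derivative-free projection method, line search, monotone equations, iteration complexity

## 1. Introduction

Let $\mathcal C\subset\mathbb R^n$ be closed and convex. We consider the equation

$$F(x)=0,\qquad x\in\mathcal C, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone, that is, $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$.

Projection methods for (1) go back to Solodov and Svaiter [2]. From a point $t$, they search along a direction $d$ for a point $w=t+\alpha d$ satisfying

$$-F(w)^Td\ \ge\ \gamma\,\theta(\|F(w)\|)\,\alpha\|d\|^2. \tag{2}$$

They then move towards the hyperplane through $w$ with normal $F(w)$. The following weights are in use, where $P$ denotes projection and $0<\lambda<1$.

- **LSA** (Zhang and Zhou [3]): $\theta(s)=1$.
- **LSB** (Li and Li [4]): $\theta(s)=s$.
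- **NLS** (Ou and Li [5]): $\theta(s)=\lambda+(1-\lambda)s$.
- **Clipped NLS** (Abubakar et al. [1]): $\theta(s)=\lambda+(1-\lambda)P_{[\eta_1,\eta_2]}(s)$ with $0<\eta_1\le\eta_2$. Clipping was used earlier by Yin et al. [6].

NLS is meant to combine the merits of LSA and LSB. Clipping is meant to keep the right side of (2) moderate, in particular far from a solution. The unified analyses [7, 8] prove convergence for six line searches at once, and the choice among them has rested on experiments. This leaves a natural question: *among all weights, is the convex combination the right one, and is it safe to clip it?*

To see what happens far from a solution, we use mappings with $\|DF\|\le L_0+L_1\|F\|$, a condition that originates in [9]. It covers all Lipschitz mappings, and also test mappings of [1] such as $F_i(x)=e^{x_i}-1$. For unconstrained monotone equations in this class, Choudhury and Loizou [10] proved an $O(1+(L_0R/\varepsilon+L_1R)^2)$ bound for an extragradient method whose steps use $L_0$ and $L_1$. Rudomanov et al. [11] obtained the nearly optimal bound $O(1+L_0R/\varepsilon+(L_1R)^{6/5})$ with an anchored method. Their method has a better worst case than the one studied here. Neither work concerns (2), and we know of no earlier classification of its weights.

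For the method of [1] on this class, we prove three results.

1. Up to constant factors, the Ou–Li weight is the only nondecreasing weight that gives $O(R^2/\varepsilon^2)$ iterations for all $L_0,L_1$. No weight gives a better order (Theorem 1).
2. Suppose that $\theta(s)=s^{\nu+o(1)}$ as $s\to\infty$ and that $s/\theta(s)$ is bounded near $0$. At fixed tolerance, the worst case is $\exp((\sigma+o(1))L_1R)$ with $\sigma=\max\{(1-\nu)/\sqrt2,\ \nu-1\}$ (Theorem 2). LSA and clipped NLS have $\nu=0$.
3. On Problem 5 of [1], with the parameters used there, clipped NLS needs more than $10^{12}$ iterations from $(100,53,0,\dots,0)^T$ in exact arithmetic (Theorem 3).

Section 2 states the algorithm. Section 3 proves the first two results, Section 4 proves the third, and Section 5 concludes.

## 2. Preliminaries and Algorithm

**Definition 1.** A *weight* is a nondecreasing function $\theta:(0,\infty)\to(0,\infty)$.

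**Definition 2.** Let $L_0,L_1>0$. A mapping $F$ is *$(L_0,L_1)$-Lipschitz* if it is locally Lipschitz and $\|DF(x)\|\le L_0+L_1\|F(x)\|$ for almost all $x\in\mathbb R^n$.

**Lemma 1** ([11, Lemmas 2.4 and 2.5]). *If $F$ is $(L_0,L_1)$-Lipschitz, then for all $x,y$,*

$$\|F(y)-F(x)\|\le(L_0+L_1\|F(x)\|)\,\frac{e^{L_1\|y-x\|}-1}{L_1}.$$

With $K_0=\max\{1,L_0,L_1\}e^{L_1}$, this gives

$$\|F(y)-F(x)\|\le K_0(1+\|F(x)\|)\|y-x\|\quad\text{if }\|y-x\|\le1, \tag{3}$$

$$\|F(y)\|\le (L_0/L_1)\,e^{L_1\|y-x^*\|}\quad\text{if }F(x^*)=0. \tag{4}$$

### 2.1. Search Direction

Write $F_k=F(t_k)$, $f_k=\|F_k\|$ and $s_k=\alpha_kd_k$. As in [1], the direction is

$$d_1=-F_1,\qquad d_k=-F_k+\delta_k\Big(I-\frac{F_kF_k^T}{f_k^2}\Big)s_{k-1}\quad(k\ge2). \tag{5}$$

We allow any rule for $\delta_k$ with

$$0\le\delta_k\le\frac{f_k^2+|F_k^Ts_{k-1}|}{\|d_{k-1}\|^2}. \tag{6}$$

The hybrid rule [1, (10)] satisfies (6), because both denominators in its first branch are at least $\|d_{k-1}\|^2$ by [1, (38)]. Its Dai–Liao parameter is printed as $\alpha_k$, which is not yet known when $d_k$ is formed. Any value in $[0,1]$, such as $\alpha_{k-1}$, may be used in its place.

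**Algorithm 1** (the method of [1] with a general weight).

**Initialization.** Choose $x_0=x_1\in\mathcal C$, a weight $\theta$, and parameters $\rho\in(0,1)$, $\beta\in[0,1)$, $\kappa\in(0,1]$, $\gamma>0$, $\varrho\in(0,2)$, $\varepsilon\in(0,1]$. Choose $\zeta_k\ge0$ with $Z=\sum_k\zeta_k<\infty$. Set $k=1$.

**Step 1.** Take $\beta_k\in[0,\beta]$ with $\beta_k\|x_k-x_{k-1}\|\le\zeta_k$, and put $t_k=x_k+\beta_k(x_k-x_{k-1})$.

**Step 2.** Stop if $f_k\le\varepsilon$. Otherwise form $d_k$ by (5).

**Step 3.** Let $\alpha_k$ be the first of $\kappa,\kappa\rho,\kappa\rho^2,\dots$ for which $w_k=t_k+\alpha_kd_k$ satisfies $F(w_k)\ne0$ and (2).

**Step 4.** Stop if $w_k\in\mathcal C$ and $\|F(w_k)\|\le\varepsilon$. Otherwise put

$$x_{k+1}=P_{\mathcal C}[t_k-\varrho\psi_kF(w_k)],\qquad \psi_k=\frac{F(w_k)^T(t_k-w_k)}{\|F(w_k)\|^2},$$

increase $k$ by one, and return to Step 1.

**Remark 1.** The proofs use (2) only through one-sided estimates. They remain valid if $\gamma$ varies between trials within a fixed compact subinterval of $(0,\infty)$. Thus the case $\theta=1$ covers clipped NLS with arbitrary $\lambda_k\in[0,1]$. The case $\theta=1+s$ covers NLS with $\lambda_k$ in a compact subinterval of $(0,1)$.

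## 3. Convergence Analysis

We make the following assumptions. The last two concern all of $\mathbb R^n$, since the algorithm evaluates $F$ outside $\mathcal C$.

**(A1)** Problem (1) has a solution $x^*$ with $\|x_0-x^*\|\le R$, where $R\ge1$.

**(A2)** $F$ is monotone.

**(A3)** $F$ is $(L_0,L_1)$-Lipschitz.

Iteration $k$ is *completed* if $x_{k+1}$ is computed. Fix $L_0,L_1$, the parameters, and the rules for $\beta_k$ and $\delta_k$. Let $N_\theta(R,\varepsilon)$ be the supremum of the number of completed iterations over all $n,\mathcal C,F,x_0$ satisfying (A1)–(A3).

We write $a\lesssim b$ for $a\le Kb$, where $K$ depends only on $L_0,L_1,\theta,\rho,\beta,\kappa,\gamma,\varrho,Z$. For $F(x)\neq0$, put

$$m(x)=\frac{F(x)^T(x-x^*)}{\|F(x)\|}\ \ge 0.$$

We also put

$$g_k=\|F(w_k)\|,\quad u_k=\frac{F(w_k)}{g_k},\quad \tau_k=\|t_k-w_k\|,\quad \ell_k=u_k^T(t_k-w_k),\quad M_k=\frac{\|d_k\|}{f_k}.$$

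Then $x_{k+1}=P_{\mathcal C}[t_k-\varrho\ell_ku_k]$. Since $x_k\in\mathcal C$,

$$\|x_{k+1}-x_k\|\le\|t_k-x_k\|+2\ell_k. \tag{7}$$

### 3.1. Basic Estimates

**Lemma 2.** *We have $F_k^Td_k=-f_k^2$, so $M_k\ge1$. For $k\ge2$,*

$$\|d_k+F_k\|\le(1+f_k/f_{k-1})\,\alpha_{k-1}f_k. \tag{8}$$

*Proof.* The correction in (5) is orthogonal to $F_k$. By (6), its norm is at most $\delta_k\|s_{k-1}\|\le(f_k/\|d_{k-1}\|+\alpha_{k-1})\alpha_{k-1}f_k$. Now use $\|d_{k-1}\|\ge f_{k-1}$ and $\alpha_{k-1}\le1$. ∎

Call a trial length $\tau=\alpha\|d_k\|$ *short* if $\tau\le f_k/(2K_0M_k(1+f_k))$.

**Lemma 3.** *The line search terminates, and*

$$\tau_k\gtrsim\frac{f_k}{M_k(1+f_k+\theta(2f_k))},\qquad \ell_k\ge\frac{\gamma\,\theta(g_k)\,\tau_k^2}{g_k}. \tag{9}$$

*If $\tau_k$ is short, then $g_k\ge f_k/2$ and $\ell_k\ge\tau_k/(4M_k)$.*

*Proof.* For a short trial, (3) gives $\|F(w)-F_k\|\le f_k/(2M_k)$. Hence

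$$f_k/2\le\|F(w)\|\le2f_k,\qquad -F(w)^Td_k\ge f_k^2/2.$$

This proves the last assertion. It also shows that a short trial passes whenever $\tau\le f_k/(2\gamma M_k\theta(2f_k))$. The first trial length is at least $\kappa f_k$, and each rejection multiplies the length by $\rho$. This gives the first bound in (9). The second is (2) multiplied by $\alpha_k/g_k$. ∎

Call a completed iteration $k\ge2$ *regular* if $\|t_k-t_{k-1}\|\le\varepsilon$.

**Lemma 4.** *We have $\|t_k-x^*\|\le R+Z$ and, summing over completed iterations,*

$$\sum_k\ell_k\big(\ell_k+m(w_k)\big)\lesssim R^2. \tag{10}$$

*All but $O(R^2/\varepsilon^2)$ completed iterations are regular. A regular iteration has $f_k\lesssim f_{k-1}$ and $M_k\lesssim1$.*

*Proof.* Since $u_k^T(t_k-x^*)=\ell_k+m(w_k)$ and $P_{\mathcal C}$ is nonexpansive,

$$\|x_{k+1}-x^*\|^2\le\|t_k-x^*\|^2-\varrho(2-\varrho)\ell_k^2-2\varrho\ell_km(w_k).$$

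As $\|t_k-x_k\|\le\zeta_k$, both $x_k$ and $t_k$ stay within $R+Z$ of $x^*$. Therefore $\|t_k-x^*\|^2\le\|x_k-x^*\|^2+2(R+Z)\zeta_k$, and summation gives (10).

By (7), $\|t_k-t_{k-1}\|\le\zeta_k+2\zeta_{k-1}+2\ell_{k-1}$. Thus $\sum_k\|t_k-t_{k-1}\|^2\lesssim R^2$, which bounds the number of iterations that are not regular. For a regular one, (3) and $\varepsilon\le\min\{1,f_{k-1}\}$ give $f_k\le(1+2K_0)f_{k-1}$. Then (8) bounds $M_k$. ∎

The test point used for the first estimate below is adapted from [11, Lemma 3.1].

**Lemma 5.** *For $F(x)\ne0$ and for every completed iteration $k$,*

$$\|F(x)\|\lesssim(1+\|x-x^*\|)\,e^{L_1m(x)},\qquad g_k\lesssim(1+f_k)(1+\tau_k).$$

*Proof.* Let $u=F(x)/\|F(x)\|$ and $y=x^*+(m(x)+1)u$. Then $y-x=u-(I-uu^T)(x-x^*)$. By monotonicity,

$$\|F(x)\|=F(x)^T(y-x)\le F(y)^T(y-x)\le\|F(y)\|(1+\|x-x^*\|).$$

Now apply (4). For the second estimate take $y=t_k+u_k$. Then

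$$g_k\le F(w_k)^T(y-w_k)\le F(y)^T(y-w_k)\le\|F(y)\|(1+\tau_k),$$

and (3) applies. ∎

### 3.2. Slow Instances

**Lemma 6.** *Let $h,\Delta>0$. Suppose that, whenever $t_1,\dots,t_k$ lie within $h$ of $x_0$, iteration $k$ is completed and $\min\{\|x_{k+1}-t_k\|,\,2\ell_k\}\le\Delta$. Then at least $(1-\beta)h/\Delta$ iterations are completed.*

*Proof.* Let $a_j=\|x_{j+1}-x_j\|$, so that $a_0=0$. Suppose that $t_1,\dots,t_k$ lie within $h$ of $x_0$. The triangle inequality or (7) gives $a_j\le\beta a_{j-1}+\Delta$ for $j\le k$. Summing, $(1-\beta)\sum_{j\le k}a_j+\beta a_k\le k\Delta$. Hence

$$\|t_{k+1}-x_0\|\le\sum_{j\le k}a_j+\beta a_k\le\frac{k\Delta}{1-\beta}.$$

Since $t_1=x_0$, the claim follows by induction. ∎

In every example of this section, $\mathcal C$ is a line, so that $t_k\in\mathcal C$. Moreover, $F$ has a fixed direction on the part of $\mathcal C$ within $h$ of $x_0$. By (5), $d_k=-F_k$ as long as the points $t_k$ remain there.

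**Lemma 7.** *If $s\ge\varepsilon$ and $R\ge4s/L_0$, then $N_\theta(R,\varepsilon)\gtrsim R^2(1+\theta(s))^2/s^2$.*

*Proof.* Let $\mu=4s/R$ and $F(r,y)=\mu(-y,r)$ on $\mathbb R^2$. Take $\mathcal C=\mathbb R\times\{0\}$, $x_0=(R,0)$ and $h=R/2$. At $t=(r,0)$ with $|r-R|\le h$, we have $\|F(t)\|=\mu r\ge2s$. The trial point is $w=(r,-\alpha\mu r)\notin\mathcal C$, and $F(w)=\mu r(\alpha\mu,1)$.

An accepted step therefore has $\psi\le\alpha\le\min\{1,1/(\gamma\theta(s))\}$. It follows that

$$\|x_{k+1}-t_k\|\le2\alpha^2\mu^2r\le48\alpha^2s^2/R.$$

Apply Lemma 6. ∎

To penalize small weights we use a smoothed maximum. Given $b,s>0$, put

$$\xi=\frac{\gamma\,\theta(7s)\,b}{\rho s},\qquad\text{and suppose that }\xi\le\tfrac14. \tag{11}$$

Let $\omega$ equal $1$ on $(-\infty,0]$, $2\xi$ at $b$, and $0$ on $[2b/\rho,\infty)$, with affine interpolation on the two remaining intervals. Then $\omega$ is nonincreasing and $(1/b)$-Lipschitz, and $\omega(b/\rho)\ge\xi$. Define

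$$\chi(y)=y_2-\int_0^{y_2-y_1}\omega(z)\,dz,\qquad y\in\mathbb R^2.$$

This function is convex, $1/\sqrt2\le\|\nabla\chi\|\le1$, and $\nabla\chi$ is $(2/b)$-Lipschitz. For $c\in\mathbb R$ and $\tau\ge0$,

$$\nabla\chi(c-\tau,c)=(\omega(\tau),1-\omega(\tau)),\qquad c-2b/\rho\le\chi(c-\tau,c)\le c. \tag{12}$$

**Lemma 8.** *Suppose that the first trial length is at least $b$. Suppose also that, at each trial length $\tau$, the test (2) reads $p\,\omega(\tau)\ge\gamma\theta(g)\tau$ for some $p\ge s$ and $0<g\le7s$. Then the accepted length satisfies $\omega(\tau)\tau\le4\xi b/\rho$.*

*Proof.* By (11), every $\tau\le b/\rho$ passes. Every $\tau\ge2b/\rho$ fails. So the accepted length lies in $[b,2b/\rho)$, where $\omega\le2\xi$. ∎

**Lemma 9.** *Let $L_0\ge3+24/(\kappa\rho)$ and $L_1\ge6/(\kappa\rho)$. Let $s>0$, $\varepsilon=\min\{1,s\}$ and $R\ge\max\{1,4s\}$. If*

$$\xi:=\frac{\gamma\kappa\,\theta(7s)}{2\max\{1,s\}}\le\frac14,$$

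*then $N_\theta(R,\varepsilon)\ge(1-\beta)R^2/(64\,\xi\varepsilon^2)$.*

*Proof.* Take $b=\kappa\rho\varepsilon/2$, so that $\xi$ agrees with (11). Put $\mu=4s/R\le1$. On $\mathbb R\times\mathbb R^2$ define

$$p=P_{[0,6s]}(\mu r+\chi(y)),\qquad F(r,y)=\big(\mu(\mu r-p),\ p\nabla\chi(y)\big).$$

Then $F=(-\partial_r\mathcal L,\nabla_y\mathcal L)$, where

$$\mathcal L(r,y)=\Phi(\mu r+\chi(y))-\mu^2r^2/2,\qquad \Phi'=P_{[0,6s]}.$$

This is a truncated form of Rockafellar's augmented Lagrangian [12]. It is concave in $r$ and convex in $y$, so $F$ is monotone. Also $F(0)=0$, and $\|DF\|\le3+2p/b$ almost everywhere. Assumption (A3) follows from $p\le6s$ when $s\le1$, and from $p\le\sqrt2\|F\|$ when $s\ge1$.

Let $\mathcal C$ be the $r$-axis, $x_0=(R,0,0)$ and $h=R/2$. At $t=(r,0,0)$ with $|r-R|\le h$, we have $F(t)=(0,\mu r,0)$ with $\mu r\in[2s,6s]$. A trial point is $w=(r,-\tau,0)\notin\mathcal C$. There $-s\le-2b/\rho\le\chi\le0$, so

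$$p=\mu r+\chi\in[s,6s],\qquad F(w)=\big(-\mu\chi,\ p\,\omega(\tau),\ p(1-\omega(\tau))\big).$$

Thus $p/\sqrt2\le\|F(w)\|\le7s$, and the first trial length is at least $2\kappa s\ge b$. Lemma 8 gives $\psi\le2\omega(\tau)\tau/p\le8\xi b/(\rho s)$. Only the first component of the step survives the projection, so

$$\|x_{k+1}-t_k\|\le2\psi\mu|\chi|\le\frac{128\,\xi b^2}{\rho^2R}\le\frac{32\,\xi\varepsilon^2}{R}.$$

Apply Lemma 6. ∎

### 3.3. Main Results

**Theorem 1.** *For a weight $\theta$, the following are equivalent.*

*(i) For all $L_0,L_1>0$ there is $K$ such that $N_\theta(R,\varepsilon)\le KR^2/\varepsilon^2$ for all $R\ge1$ and $\varepsilon\in(0,1]$.*

*(ii) There are $c_1,c_2>0$ such that $c_1(1+s)\le\theta(s)\le c_2(1+s)$ for all $s>0$.*

*Moreover, every weight has $N_\theta(R,\varepsilon)\gtrsim R^2/\varepsilon^2$ for $R\ge\max\{1,4\varepsilon/L_0\}$.*

*Proof.* The last assertion is Lemma 7 with $s=\varepsilon$.

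Assume (ii), and let $k$ be regular. By (9), $\tau_k\gtrsim\min\{1,f_k\}\ge\varepsilon$. If $\tau_k\ge1$ or $f_k\ge1$, then $\theta(g_k)\ge c_1g_k$ gives $\ell_k\gtrsim\tau_k^2\gtrsim1$. Otherwise (3) gives $g_k\le f_k+2K_0\tau_k\lesssim\tau_k$, and $\theta(g_k)\ge c_1$ gives $\ell_k\gtrsim\tau_k$. In both cases $\ell_k\gtrsim\varepsilon$, so Lemma 4 proves (i).

Now suppose that (ii) fails. If $\theta(s)/(1+s)$ is unbounded, then $\theta(s)/s$ is unbounded on $[1,\infty)$. Lemma 7 with $\varepsilon=1$ then contradicts (i). If $\inf_s\theta(s)/(1+s)=0$, then $\xi$ in Lemma 9 can be made arbitrarily small, which again contradicts (i). ∎

**Remark 2.** NLS satisfies (ii) and needs no knowledge of $L_0$, $L_1$ or $R$. Its line searches are also inexpensive. Indeed, (9) gives $\alpha_k\gtrsim M_k^{-2}(1+f_k)^{-1}$, while $M_k\le2+f_k/\varepsilon$ and $f_k\lesssim e^{L_1R}$. Each search therefore uses $O(R+\log(1/\varepsilon))$ evaluations.

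For LSB, Lemma 9 gives $N_\theta\gtrsim R^2/\varepsilon^3$ when $\varepsilon$ is small and $L_0,L_1$ are as in that lemma.

The next theorem measures the loss caused by the wrong growth at infinity.

**Theorem 2.** *Fix $L_0,L_1>0$ and $\varepsilon\in(0,1]$. Let $\theta$ be a weight with*

$$\sup_{0<s\le1}\frac{s}{\theta(s)}<\infty,\qquad\lim_{s\to\infty}\frac{\log\theta(s)}{\log s}=\nu\in[0,\infty).$$

*Then*

$$\lim_{R\to\infty}\frac{\log N_\theta(R,\varepsilon)}{L_1R}=\sigma:=\max\Big\{\frac{1-\nu}{\sqrt2},\ \nu-1\Big\}.$$

*In particular, LSA and clipped NLS have $N_\theta(R,\varepsilon)=\exp((1/\sqrt2+o(1))L_1R)$.*

*Proof.* In this proof, constants may also depend on $\varepsilon$.

**Upper bound.** Put

$$A(S)=\sup_{0<s\le S}\frac{s}{\theta(s)},\qquad B(S)=\sup_{\varepsilon\le s\le S}\frac{\theta(s)}{s}.$$

As $S\to\infty$, we have $A(S)\le S^{(1-\nu)_++o(1)}$ and $B(S)\le S^{(\nu-1)_++o(1)}$.

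By Lemma 4, all but $O(R^4)$ completed iterations are regular and satisfy $\ell_{k-1},\ell_k\le1/R$. We claim that, uniformly over these $k$,

$$\frac1{\ell_k}\le e^{(\sigma+o(1))L_1R},\qquad\text{and}\qquad\frac1{\ell_k}\le R^{O(1)}\ \text{ if }m(w_k)\le1. \tag{13}$$

Given (13), each such $k$ contributes at least $e^{-(\sigma+o(1))L_1R}$ to the sum (10). The upper bound follows.

*Case (i): $\tau_k$ is short.* Lemma 3 gives $1/\ell_k\lesssim1+B(2f_k)$, and $f_k\lesssim e^{L_1R}$ by (4). If $m(w_k)\le1$, Lemma 5 gives $f_k\le2g_k\lesssim R$. This proves (13).

*Case (ii): $\tau_k$ is not short.* Then $\tau_k\ge c$ for a constant $c>0$. Put $G=g_k/\tau_k$. Since $g_k\ge cG$, (9) gives $\ell_k\ge\gamma c\,\theta(cG)/G$, and so

$$1/\ell_k\lesssim A(cG). \tag{14}$$

Since $1+\|w_k-x^*\|\lesssim R\tau_k$ and $f_k>\varepsilon$, Lemma 5 gives

$$G\lesssim Re^{L_1m(w_k)},\qquad G\lesssim f_k\lesssim Re^{L_1m(t_k)}. \tag{15}$$

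The first of these bounds and (14) prove the second part of (13). For the first part it suffices to show that

$$G\lesssim Re^{L_1R/\sqrt2}. \tag{16}$$

This is clear if $f_k\le R$. So let $f_k>R$, which gives $f_{k-1}\gtrsim R$ by Lemma 4.

We first check that $\alpha_{k-1}\le\tau_{k-1}/f_{k-1}\lesssim1/R$. This is immediate if $\tau_{k-1}\le1$. Otherwise we use $\theta(s)/s\gtrsim1/(1+s)$, (9) and Lemma 5 to get

$$\frac1R\ge\ell_{k-1}\gtrsim\frac{\tau_{k-1}^2}{1+g_{k-1}}\gtrsim\frac{\tau_{k-1}}{f_{k-1}}.$$

Let $v=F_k/f_k$. By (8),

$$u_k^Tv\le\frac{-u_k^Td_k+\|d_k+F_k\|}{f_k}\le\frac{M_k\ell_k}{\tau_k}+O(\alpha_{k-1})\lesssim\frac1R.$$

Thus $\|u_k+v\|\le\sqrt2+O(1/R)$. Since $m(w_k)\le u_k^T(t_k-x^*)$, we obtain

$$m(w_k)+m(t_k)\le(u_k+v)^T(t_k-x^*)\le\sqrt2R+O(1).$$

Multiplying the two bounds in (15) now gives (16).

**Lower bound for $\nu<1$.** Fix $\Lambda\in(0,L_1)$, on which constants may now depend. Put

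$$b=\frac{2\sqrt2}{L_1-\Lambda},\qquad E(z)=\frac{L_0}{\Lambda}(e^{\Lambda z}-1),\qquad s=E\Big(\frac R{\sqrt2}-1-\frac{2b}\rho\Big).$$

For large $R$, condition (11) holds and $\kappa s>\max\{1,b\}$. On $\mathbb R^2$ define

$$\phi(z)=P_{[0,s]}(E(z)),\qquad F(y)=\phi(\chi(y))\nabla\chi(y).$$

Since $\phi$ is nonnegative and nondecreasing, $F$ is the gradient of a convex function. Also $F(0)=0$. From $\phi'\le L_0+\Lambda\phi$ we get, almost everywhere,

$$\|DF\|\le\phi'\|\nabla\chi\|^2+2\phi/b\le L_0+(\Lambda+2\sqrt2/b)\|F\|=L_0+L_1\|F\|.$$

Let $\mathcal C$ be the diagonal, $x_0=(R/\sqrt2,R/\sqrt2)$ and $h=1$. At $t\in\mathcal C$ within $h$ of $x_0$, (12) gives $F(t)=(s,0)$. At each trial point $w=t-(\tau,0)\notin\mathcal C$, it gives $F(w)=s(\omega(\tau),1-\omega(\tau))$. By Lemma 8, $\ell_k\le\sqrt2\,\omega(\tau_k)\tau_k\lesssim\theta(7s)/s$. Lemma 6 yields

$$N_\theta(R,\varepsilon)\gtrsim\frac{s}{\theta(7s)}=\exp\Big(\Big(\frac{1-\nu}{\sqrt2}+o(1)\Big)\Lambda R\Big).$$

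Let $\Lambda\uparrow L_1$.

**Lower bound for $\nu\ge1$.** For $\nu=1$ use Lemma 7. For $\nu>1$ take $F(x)=(L_0/L_1)(e^{L_1x}-1)$ on $\mathcal C=\mathbb R$, with $x_0=R$ and $h=1$. Acceptance gives $\ell_k=\tau_k\le g_k/(\gamma\theta(g_k))$, which is bounded by a constant. Hence $w_k=R+O(1)$ while $|t_k-R|\le1$, and so $\ell_k\le e^{-(\nu-1+o(1))L_1R}$. Apply Lemma 6. ∎

**Remark 3.** The lower bounds in Theorems 1 and 2 hold for every direction rule with $F_k^Td_k=-f_k^2$ and $d_k\in\operatorname{span}\{F_1,\dots,F_k\}$. Every such rule gives $d_k=-F_k$ on our examples.

## 4. A Standard Test Problem

The mappings above were built for the purpose. We now show that bounded weights are also exponentially slow on Problem 5 of [1].

**Problem** (strictly convex function I).

$$F_i(x)=e^{x_i}-1\quad(i=1,\dots,n),\qquad\mathcal C=\mathbb R^n_+,\qquad n\ge2.$$

This mapping is monotone and $(1,1)$-Lipschitz. We split vectors as $x=(\hat x,\bar x)\in\mathbb R\times\mathbb R^{n-1}$. For $x_0\in\mathcal C$, put

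$$a=\hat x_0,\qquad U=\hat F(x_0)=e^a-1,\qquad V=\|\bar F(x_0)\|.$$

**Theorem 3.** *Suppose that $\sigma_1\le\gamma\theta(s)\le\sigma_2$ for all $s$, where $0<\sigma_1\le1$. Suppose also that*

$$V^2\ge\Big(12+\frac{64\sigma_2(a+1)}\rho\Big)U,\qquad128V\le\sigma_1U^{2/3},\qquad\kappa U\ge2(a+1). \tag{17}$$

*Then Algorithm 1 completes at least $(1-\beta)\sigma_1U^2/(120V^3)$ iterations on this problem.*

*Proof.* Put $\alpha_-=2(a+1)/U$ and $\alpha_+=4V^2/(\sigma_1U^2)$. From (17),

$$1536\le V\le\frac{\sigma_1U}{128},\qquad\alpha_-\le\kappa,\qquad\frac{\alpha_-}\rho\le\alpha_+,\qquad\alpha_+V\le\frac1{15}.$$

Lemma 1, applied to each block, gives

$$|\hat F(y)-U|\le\frac U4\ \text{ if }|\hat y-a|\le\frac15,\qquad\|\bar F(y)-\bar F(x_0)\|\le\frac V4\ \text{ if }\|\bar y-\bar x_0\|\le\frac15. \tag{18}$$

Take $h=1/10$. We show by induction that $\|d_k+F_k\|\le V/4$ as long as $t_1,\dots,t_k$ lie within $h$ of $x_0$. This holds for $k=1$. If it holds for $k$, then (18) gives

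$$\frac U2\le-\hat d_k\le\frac{3U}2,\qquad\|\bar d_k+\bar F(x_0)\|\le\frac V2,\qquad\frac{3U}4\le f_k\le\|d_k\|\le2U.$$

Every trial with $\alpha\le\alpha_+$ has $\|\bar w-\bar x_0\|\le h+\frac32\alpha_+V\le1/5$. For such a trial, (18) gives $\|F(w)\|\ge3V/4$ and

$$-\bar F(w)^T\bar d_k\ge\big(1-\tfrac14-\tfrac12-\tfrac18\big)V^2=V^2/8.$$

Since $\hat F>-1$, every trial with $\alpha\le\alpha_-/\rho$ therefore satisfies

$$-F(w)^Td_k\ge\frac{V^2}8-\frac{3U}2\ge\frac{8\sigma_2(a+1)U}\rho\ge\sigma_2\alpha\|d_k\|^2,$$

and passes. It follows that $\alpha_k\ge\alpha_-$, and so $\hat w_k\le a+h-\alpha_-U/2<0$.

The first coordinate thus contributes negatively to $-F(w_k)^Td_k$. Acceptance and the monotonicity of $\bar F$ give

$$\tfrac9{16}\sigma_1\alpha_kU^2\le-\bar F(w_k)^T\bar d_k\le-\bar F(t_k)^T\bar d_k\le\tfrac{15}8V^2.$$

Hence $\alpha_k\le\alpha_+$. In particular $g_k\ge3V/4>\varepsilon$, and the iteration is completed. Dropping the first coordinate again, we get

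$$2\ell_k\le2\alpha_k\|\bar d_k\|\le3\alpha_+V=\frac{12V^3}{\sigma_1U^2}.$$

If $t_{k+1}$ also lies within $h$ of $x_0$, then $f_{k+1}\le2U$, and (8) gives $\|d_{k+1}+F_{k+1}\|\le8\alpha_+U\le V/4$. This closes the induction, and Lemma 6 finishes the proof. ∎

Consider a starting ray $x_0=av$, where $v\ge0$, $v_1=1$ and $q=\max_{i\ge2}v_i\in(1/2,2/3)$. Then (17) holds for all large $a$, and at least $e^{(2-3q)a-O(1)}$ iterations are needed. On the same ray, Theorem 1 bounds the count for unclipped NLS by $O(a^2/\varepsilon^2)$.

The experiments in [1] use $\gamma=0.01$, $\eta_1=0.1$, $\eta_2=0.5$, $\rho=0.6$, $\kappa=1$ and $\beta=0.08$. For any $\lambda_k\in[0,1]$, we may therefore take $\sigma_1=10^{-3}$ and $\sigma_2=10^{-2}$. For $x_0=(100,53,0,\dots,0)^T$, we have $V^2/U>400$, whereas (17) requires less than $120$. We also have $U^{2/3}/V>8\cdot10^5$, whereas (17) requires $1.28\cdot10^5$. The third condition is clear. Since $U^2/V^3>6\cdot10^{17}$, Theorem 3 gives more than $4\cdot10^{12}$ iterations in every dimension $n\ge2$.

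This is a proved bound in exact arithmetic, not a computed one. It does not conflict with the experiments in [1], whose starting points all lie in $[0,2]^n$.

## 5. Conclusion

For the inertial Dai–Liao projection method on monotone $(L_0,L_1)$-Lipschitz equations, the convex combination of Ou and Li is the right weight. Up to constant factors, it is the only nondecreasing weight that attains the method's best order $R^2/\varepsilon^2$ for all $L_0,L_1$. Its large values far from a solution are needed, because they reject trial points whose hyperplanes barely separate the current point from the solutions. Clipping admits these points, and raises the worst case at fixed tolerance to $\exp((1/\sqrt2+o(1))L_1R)$.
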